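\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\hx}{{\hat{x}}}
\newcommand{\hd}{{\hat{d}}}
\newcommand{\bd}{{\bar{d}}}
\newcommand{\bDel}{{\bar\Delta}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{algor}[lemma]{Algorithm}

\title{\LARGE \bf
A Short Convergence Proof for Smoothing with\\
State-Dependent Covariance Matrices
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the noise covariances of a dynamic system vary with its state, Kalman
smoothing leads to a nonconvex least squares problem with a logarithmic
barrier. Aravkin and Burke gave a generalized Gauss-Newton algorithm for this
problem and proved that its cluster points are stationary. We give a short,
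self-contained proof of their theorem. One inequality shows that the search
direction is a continuous function of the current point. A step size that
passes the line search test strictly at a nonstationary cluster point must then
pass it at all nearby iterates, which is incompatible with convergence of the
objective values. The proof uses no multipliers, Lipschitz constants or uniform
estimates of linearization error, and it needs only one continuous derivative
of the data.
\end{abstract}

\section{Introduction}

The Kalman smoother can be viewed as a least squares solver, and its iterated
form for nonlinear models as a Gauss-Newton method~\cite{Bell}. Aravkin and
Burke~\cite{AB} carried this viewpoint over to systems whose covariance
matrices are functions of the unknown state. Their objective is convex
composite, and they minimize it by regularized Gauss-Newton steps with a
backtracking line search. Their main result~\cite[Theorem 3.2]{AB} is that the
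method can stop or cluster only at stationary points.

Convergence theory for methods of this kind is developed in~\cite{Burke}.
Later work treats Student's t smoothers~\cite{ABP}, objectives with an
additional extended-valued convex term~\cite{BE}, and general convex
models~\cite{OFB}. For smooth objectives there is also the textbook theorem on
gradient related directions~\cite[Proposition 1.2.1]{Bertsekas}. These
analyses, like the one in~\cite{AB}, study trial step sizes that vary with the
iteration. They must therefore control a linearization error uniformly along a
sequence of points, directions and step sizes.

In this paper, we remove that part of the argument. We run the line search
once, at the cluster point itself, and transfer the resulting step size to
nearby iterates by continuity. The ingredients have precedents. Excluding a
cluster point by a locally uniform decrease is the principle of Polak's
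algorithm models~\cite{Polak}. Fliege and Svaiter~\cite{FS} combine a
continuous direction map with fixed trial steps in one case of their analysis
of multicriteria steepest descent. Pauwels~\cite[Lemma 4.2]{Pauwels} proves
continuity of the regularized Gauss-Newton step for finite-valued outer
functions by compactness, and a similar argument is implicit in~\cite{AB}. We
obtain continuity instead from strong monotonicity, a standard device in
sensitivity analysis (see, e.g.,~\cite{Dafermos}). Our contribution is the
short proof that results from combining these ideas in the presence of the
barrier.

Section~\ref{sec:model} recalls the smoothing objective.
Section~\ref{sec:algorithm} states the algorithm, two lemmas and the theorem,
and Section~\ref{sec:comparison} compares the argument with earlier ones. The
appendix contains the three proofs, which rely on none of the results cited
above.

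\section{The State-Dependent Smoothing Objective}
\label{sec:model}

Consider states $x_k$ and measurements $z_k$ related by
\[
x_k=g_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k,
\]
for $k=1,\dots,N$, where $x_0$ is given and the Gaussian errors $w_k$, $v_k$
have covariances $Q_k(x_k)$, $R_k(x_k)$. Stack the states into $x\in\RR^p$, and
the residuals $x_k-g_k(x_{k-1})$ and $h_k(x_k)-z_k$ into $c(x)\in\RR^q$. Let
$V(x)$ be the block diagonal matrix of the corresponding inverse Cholesky
factors $Q_k^{-1/2}(x_k)$ and $R_k^{-1/2}(x_k)$. The objective of~\cite{AB} is
\begin{equation}
\label{eq:K}
K(x)=\tfrac12\|V(x)c(x)\|^2-\sum_{i=1}^q\log V_{ii}(x),
\end{equation}
with $K(x)=+\infty$ unless every $V_{ii}(x)$ is positive. Norms are Euclidean.

The dynamic structure plays no role in convergence. From here on,
$c:\RR^p\to\RR^q$ and $V:\RR^p\to\RR^{q\times q}$ are arbitrary $\mathcal C^1$
maps with $V(x)$ lower triangular. This includes the setting of~\cite{AB},
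where both maps are $\mathcal C^2$.

\section{Gauss-Newton Algorithm and Convergence}
\label{sec:algorithm}

Write $K=\rho\circ F$, where
\[
\begin{aligned}
F(x)&=\big(V(x)c(x),\ (V_{ii}(x))_{i=1}^q\big),\\
\rho(u,v)&=
\begin{cases}
\frac12\|u\|^2-\sum_i\log v_i & \text{if all } v_i>0,\\
+\infty & \text{otherwise.}
\end{cases}
\end{aligned}
\]
The function $\rho$ is convex, and it is $\mathcal C^1$ on its open domain.
Since $-\log s\to+\infty$ as $s\downarrow0$, it is continuous everywhere as a
map into $(-\infty,+\infty]$. Hence $K$ is continuous in the same sense, and it
is $\mathcal C^1$ on the open set $\dom(K)=\{x:K(x)<\infty\}$. On this set, the
first-order stationarity condition $0\in F'(x)^T\partial\rho(F(x))$
of~\cite{AB} is simply $\nabla K(x)=0$.

For $x\in\dom(K)$, define
\[
\Delta(x;d)=\rho\big(F(x)+F'(x)d\big)-K(x).
\]
This function is jointly continuous into $(-\infty,+\infty]$. It is convex in
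$d$, with value $0$ and gradient $\nabla K(x)$ at $d=0$, so
\begin{equation}
\label{eq:tangent}
\nabla K(x)^Td\le\Delta(x;d)\quad\text{for all } d.
\end{equation}
Given $\omega>0$, the Gauss-Newton subproblem is
\begin{equation}
\label{eq:sub}
\bDel(x)=\min_{d\in\RR^p}\ \Delta(x;d)+\tfrac{\omega}{2}\|d\|^2 .
\end{equation}
Its objective is lower semicontinuous, strongly convex and finite at $0$, so it
has a unique minimizer $\bd(x)$. The gradient of this objective in $d$ is
\[
G(x,d)=F'(x)^T\nabla\rho\big(F(x)+F'(x)d\big)+\omega d ,
\]
which is defined and continuous on the open set
\[
U=\{(x,d):x\in\dom(K),\ \Delta(x;d)<\infty\}.
\]
Both $(x,0)$ and $(x,\bd(x))$ lie in $U$, and
\begin{equation}
\label{eq:G}
G(x,0)=\nabla K(x),\qquad G(x,\bd(x))=0 .
\end{equation}

The algorithm in~\cite{AB} specifies its predicted decrease both as $\bDel(x)$
and as $\Delta(x;\bd(x))$. These numbers differ by
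$\frac\omega2\|\bd(x)\|^2$. To cover both readings, we let $\delta(x)$ denote
either one, with the choice fixed throughout.

\begin{algor}
\label{alg}
{\it Generalized Gauss-Newton Method~\cite{AB}.}

Choose $x^0\in\dom(K)$, $\varepsilon\ge0$, $\omega>0$ and
$\beta,\gamma\in(0,1)$. For $\nu=0,1,2,\dots$, do the following.
\begin{enumerate}
\item (Direction) Put $d^\nu=\bd(x^\nu)$ and $\Delta_\nu=\delta(x^\nu)$. Stop
if $\Delta_\nu\ge-\varepsilon$.
\item (Line Search) Let $t_\nu$ be the largest
$t\in\{1,\gamma,\gamma^2,\dots\}$ with
\begin{equation}
\label{eq:armijo}
K(x^\nu+td^\nu)\le K(x^\nu)+\beta t\Delta_\nu .
\end{equation}
\item (Update) Put $x^{\nu+1}=x^\nu+t_\nu d^\nu$.
\end{enumerate}
\end{algor}

The first lemma is the usual check, at a single point, that the algorithm is
well defined.

\begin{lemma}[Line Search]
\label{lem:step}
Let $x\in\dom(K)$. If $\nabla K(x)=0$, then $\delta(x)=0$. Otherwise
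$\delta(x)<0$, and some $\tau\in\{1,\gamma,\gamma^2,\dots\}$ satisfies
\begin{equation}
\label{eq:strict}
K\big(x+\tau\bd(x)\big)<K(x)+\beta\tau\delta(x).
\end{equation}
\end{lemma}

The second lemma lets us vary $x$ in~\eqref{eq:strict} while keeping $\tau$
fixed.

\begin{lemma}[Continuity]
\label{lem:cont}
The maps $\bd$ and $\delta$ are continuous on $\dom(K)$.
\end{lemma}

Together they give the theorem of Aravkin and Burke. As in~\cite{AB}, the
iterates need not be bounded, and $K$ need not be bounded below.

\begin{theorem}[Convergence]
\label{thm}
Run Algorithm~\ref{alg} with $\varepsilon=0$. Either it stops after finitely
many iterations at a stationary point of $K$, or it produces an infinite
sequence, all of whose cluster points lie in $\dom(K)$ and are stationary
for~$K$.
\end{theorem}

All three statements are proved in the appendix.

\section{Comparison with Earlier Proofs}
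\label{sec:comparison}

After checking that the line search is well defined, the proof in~\cite{AB}
has five stages:
\begin{enumerate}
\item[(i)] bound the directions, using the primal-dual optimality conditions of
the subproblem;
\item[(ii)] extract a limit of the directions, and show that it solves the
limiting subproblem;
\item[(iii)] deduce that the step sizes tend to zero along a subsequence
approaching a nonstationary point;
\item[(iv)] construct neighborhoods that avoid the barrier, and obtain
Lipschitz constants for $\rho$ and $F'$ on them;
\item[(v)] estimate the linearization error at the last rejected step
$t_\nu/\gamma$ to reach a contradiction.
\end{enumerate}
Here the single estimate~\eqref{eq:mono} replaces (i) and (ii). Stages
(iii)--(v) are replaced by the fact that a strict inequality between continuous
functions holds on an open set. That fact also handles the barrier,
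since~\eqref{eq:strict} forces the trial point into $\dom(K)$.

The more general analyses retain an estimate like (v). It takes the form of a
modulus of continuity in~\cite[Theorem 5.1]{ABP}, Lipschitz bounds
in~\cite[Theorem 4.1]{BE}, and a uniform model error
in~\cite[Proposition 20]{OFB}. These results allow nonsmooth outer functions,
whereas we use the smoothness of $\rho$ on its domain.

The shortest alternative we know also exploits this smoothness: verify that the
directions are gradient related, and
adapt~\cite[Proposition 1.2.1]{Bertsekas} to an open domain. The verification
calls for Lemma~\ref{lem:cont} or a substitute. The proof of the proposition
then still needs stage (iii), a convergent subsequence of directions, and the
mean value theorem at the last rejected step. The proof below needs none of
these. It also avoids the division into vanishing and nonvanishing step sizes
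used in~\cite{FS}.

\section{Conclusions}

Convergence of the state-dependent covariance smoother follows from two facts:
the line search test holds strictly for some step at each nonstationary point,
and the search direction varies continuously. This recovers the full theorem
of~\cite{AB}, for both readings of its predicted decrease, with $\mathcal C^1$
data in place of $\mathcal C^2$ data.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:step}}

The objective in~\eqref{eq:sub} vanishes at $d=0$. Together
with~\eqref{eq:tangent}, this gives
\[
\nabla K(x)^T\bd(x)\le\Delta(x;\bd(x))\le\delta(x)\le\bDel(x)\le0 .
\]
If $\nabla K(x)=0$, all these terms vanish. Otherwise, by~\eqref{eq:G}, $d=0$
does not solve~\eqref{eq:sub}, so $\delta(x)\le\bDel(x)<0$. Then
\[
\lim_{t\downarrow0}\frac{K(x+t\bd(x))-K(x)}{t}\le\delta(x)<\beta\delta(x),
\]
because the limit equals $\nabla K(x)^T\bd(x)$. Hence~\eqref{eq:strict} holds
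with $\tau=\gamma^i$ for all large $i$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cont}}

Fix $\hx\in\dom(K)$ and put $\hd=\bd(\hx)$. Since $U$ is open, $(x,\hd)\in U$
for all $x$ near $\hx$. For such $x$, put $e=\hd-\bd(x)$. The gradient of the
convex function $\Delta(x;\cdot)$ is monotone and $G(x,\bd(x))=0$, so
\begin{equation}
\label{eq:mono}
\begin{aligned}
\omega\|e\|^2&\le\big(G(x,\hd)-G(x,\bd(x))\big)^Te\\
&\le\|G(x,\hd)\|\,\|e\| .
\end{aligned}
\end{equation}
As $x\to\hx$ we have $G(x,\hd)\to G(\hx,\hd)=0$, and therefore $e\to0$. Thus
$\bd$ is continuous. Since $\Delta$ is jointly continuous, both choices of
$\delta$ are continuous as well. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm}}

By Lemma~\ref{lem:step}, the algorithm stops exactly when it reaches a
stationary point. At any other iterate the line search succeeds and $K$
decreases, so the iterates remain in $\dom(K)$.

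Suppose the sequence is infinite and $x^\nu\to\hx$ along a subsequence $J$.
Since $K$ is continuous into $(-\infty,+\infty]$, the decreasing sequence
$K(x^\nu)$ converges to $K(\hx)\le K(x^0)$. Thus $\hx\in\dom(K)$ and
$K(x^{\nu+1})-K(x^\nu)\to0$.

If $\nabla K(\hx)\ne0$, fix a step size $\tau$ given by Lemma~\ref{lem:step} at
$\hx$. By Lemma~\ref{lem:cont}, both sides of the strict
inequality~\eqref{eq:strict} are continuous in $x$, so it holds at $x=x^\nu$
for all large $\nu\in J$. For these $\nu$ the step $\tau$
passes~\eqref{eq:armijo}, so $t_\nu\ge\tau$. As $\delta(x^\nu)<0$, we get
\[
K(x^{\nu+1})-K(x^\nu)\le\beta t_\nu\delta(x^\nu)\le\beta\tau\delta(x^\nu).
\]
Along $J$, the left side tends to $0$ and the right side tends to
$\beta\tau\delta(\hx)<0$, which is impossible. Hence $\nabla K(\hx)=0$.
\hfill$\blacksquare$

\end{document}
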